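# Sharp Hypercontractivity and Distribution Simulation Under Fully Interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how strongly the transcript $Y$ of a purely $\varepsilon$-locally differentially private protocol can depend on the data $X^n$ of its $n$ users. The inputs are independent and lie in arbitrary finite alphabets, and each user may speak any number of times. Our main result is that $(X^n,Y)$ satisfies all the forward and reverse hypercontractive inequalities of two uniform bits with correlation $\Upsilon_\varepsilon=\frac{e^\varepsilon-1}{e^\varepsilon+1}$. This range of exponents is optimal. Outside it, we show that the worst-case $p\to q$ norm is exactly that of non-interactive binary randomized response with a worst-case input distribution. The known bound $\Upsilon_\varepsilon^2$ on the hypercontractivity coefficient of one mechanism is the case $n=1$, $q\to1$. As a consequence, the best probability of agreeing on a uniform $m$-ary symbol from $X^n$ and $Y$ is $m^{-e^{-\varepsilon}+o(1)}$. Moreover, every function of $X^n$ keeps an $e^{-\varepsilon}$ fraction of its min-entropy given $Y$, and this fraction cannot be improved.**

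## I. Introduction

Local differential privacy (LDP) [2, 3] lets users contribute data to an analysis without trusting the analyst. Each user randomizes her messages so that changing her input changes the likelihood of what is published by a factor of at most $e^\varepsilon$. This is a constraint on one user at a time. It is less clear what it implies about the dependence between the whole database and the published record.

*Distribution simulation* [4] gives this question an operational form. Alice sees the database, Bob sees the record, and without communicating they try to output a pair $(U,V)$ with a prescribed law. Asoodeh [1] studied this problem when each input is privatized once, independently of the others. His main theorem bounds the hypercontractivity coefficient [5] of the input and output of any $\varepsilon$-LDP mechanism:

$$s(X;Y)\le\Upsilon_\varepsilon^2,\qquad \Upsilon_\varepsilon:=\frac{e^\varepsilon-1}{e^\varepsilon+1}.\tag{1}$$

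Targets with $s(U;V)>\Upsilon_\varepsilon^2$ therefore cannot be simulated. The bound was developed further in [6]. Later work treats contraction under an additional total variation constraint [7], under approximate privacy [8], and for Rényi divergences [9].

The constant in (1) is sharp, but the result is limited in two ways. First, $s(X;Y)$ is only one limiting slope of the *hypercontractivity ribbon*, the set of pairs $(p,q)$ for which conditional expectation is a contraction from $L^p$ to $L^q$. Second, the result does not cover *fully interactive* protocols [10], in which users speak repeatedly and react to each other. These can be exponentially more sample-efficient than protocols in which everyone speaks once [11]. Mutual information and Fisher information bounds for them appear in [12, 13].

In this work we remove both limitations. For independent inputs on finite alphabets and any fully interactive $\varepsilon$-LDP protocol, Theorem 1 gives, for all $f>0$,

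$$\big\|\mathbb E[f(X^n)\mid Y]\big\|_q\le\|f(X^n)\|_p\quad\text{if } q>1,\ \ p-1\ge\Upsilon_\varepsilon^2(q-1),\tag{2}$$

together with the reverse inequality for exponents below one. These are the exponents of Bonami, Beckner and Borell [14–16] for uniform bits. They do not depend on the number of users or rounds, on the alphabets, or on the input distributions. Theorem 1 also identifies the best constant when the condition on the exponents fails.

Two earlier results are closest to ours.

- Gautier, Hein and Tudisco [17, Sec. 4] use Birkhoff's contraction theorem [18] to control $p\to q$ norms of positive matrices. Although not phrased in terms of privacy, their result implies (2) for one finite mechanism, and hence for non-interactive protocols by tensorization. Applied to a general $n$-user transcript, it gives $\Upsilon_{n\varepsilon}$ in place of $\Upsilon_\varepsilon$, and $\Upsilon_{n\varepsilon}\to1$.
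- Kairouz, Oh and Viswanath [19] show that randomized response dominates all interactive protocols when each user holds one bit. Their argument is specific to binary inputs.

The usual tensorization argument removes one user at a time, and does not apply when messages are interleaved. We replace it by a Schur test (see [20]) whose cost is controlled by a *linear* functional of each user's likelihood. Linear functionals multiply correctly under arbitrary interaction.

We apply the theorem to uniform $U,V$ on $m$ symbols. They can agree with probability at most $m^{-e^{-\varepsilon}}$, and this exponent is optimal. This extends a theorem of Bogdanov and Mossel [22] on the binary symmetric source, and it excludes targets that (1) cannot exclude. Finally, a function of the database that can be guessed blindly with probability at most $\beta$ can be guessed from the transcript with probability at most $\beta^{e^{-\varepsilon}}$. This is always smaller than the bound $\beta+\Upsilon_\varepsilon$ given in [1] for one mechanism.

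**Notation.** Logarithms are natural, $\varepsilon\in(0,\infty)$, $[n]=\{1,\dots,n\}$ and $x^i=(x_1,\dots,x_i)$. For an input distribution $P$ and a channel $\mathsf K$, the joint and output distributions are $P\otimes\mathsf K$ and $P\mathsf K$. Binary randomized response is the channel $\mathsf W(b|x)=\frac12(1+\Upsilon_\varepsilon bx)$ on $\{-1,+1\}$. The law of two uniform signs with correlation $\rho$ is $\mathsf{DSBS}(\rho)$.

## II. Preliminaries and Problem Formulation

This section fixes the measures of dependence, the class of protocols, and the simulation task.

### A. Norms and Divergences

For a positive random variable $Z$ and $p\ne0$, let $\|Z\|_p=(\mathbb E Z^p)^{1/p}$. This quantity is nondecreasing in $p$. When $p>0$, we also allow $Z$ to vanish. For $Q\ll P$, the Rényi divergence of order $q>0$, $q\neq1$, is

$$D_q(Q\|P)=\frac q{q-1}\log\Big\|\frac{\mathrm dQ}{\mathrm dP}\Big\|_{L^q(P)},$$

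and $D_1$ denotes the KL-divergence. For $(X,Y)\sim P\otimes\mathsf K$, the hypercontractivity coefficient $s(X;Y)$ is the supremum of $D_1(Q\mathsf K\|P\mathsf K)/D_1(Q\|P)$ over $Q\ll P$, $Q\ne P$.

### B. Fully Interactive Local Differential Privacy

User $i$ holds $x_i$ in a finite set $\mathcal X_i$. In each round, a user chosen on the basis of the public history broadcasts a message. It may depend on that history, her input and her private randomness. The transcript $Y$ consists of all messages and all public randomness. The protocol is $\varepsilon$-LDP if changing one input changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

We use only the following structure. For a finite set $\mathcal X$, let

$$\mathcal C(\mathcal X):=\{k:\mathcal X\to(0,\infty)\ :\ k(x)\le e^\varepsilon k(x')\text{ for all }x,x'\}.$$

**Definition 1.** *A channel $\mathsf K$ from $\mathcal X_1\times\dots\times\mathcal X_n$ to a measurable space $\mathcal Y$ belongs to $\mathcal Q_{\varepsilon,n}$ if*

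$$\mathsf K(\mathrm dy|x^n)=\prod_{i=1}^nk_{i,y}(x_i)\,\mu(\mathrm dy)\tag{3}$$

*for some measure $\mu$ and measurable maps $y\mapsto k_{i,y}\in\mathcal C(\mathcal X_i)$.*

It is standard that every $\varepsilon$-LDP protocol has this form (see, e.g., [19, Sec. 2]). To obtain the product, write the probability of a transcript by the chain rule and group the factors by speaker. By privacy, a transcript that is impossible for one input is impossible for all inputs, and can be discarded. For the others, the likelihood ratio of two inputs differing in coordinate $i$ is $k_{i,y}(x_i)/k_{i,y}(x_i')$, so $k_{i,y}\in\mathcal C(\mathcal X_i)$. Continuous messages are treated in the same way using densities. The class $\mathcal Q_{\varepsilon,1}$ consists of all $\varepsilon$-LDP mechanisms on finite input alphabets.

### C. Problem Formulation

**Definition 2.** *A distribution $P_{UV}$ is $\varepsilon$-simulable if it is a limit in total variation of laws of pairs $(U',V')$ such that $U'-X^n-Y-V'$ is a Markov chain, the $X_i$ are independent, and $P_{Y|X^n}\in\mathcal Q_{\varepsilon,n}$. The number of users, the alphabets, the input laws and the channel may all vary along the sequence.*

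As in [1], Alice uses only $X^n$ and Bob uses only $Y$, each with private randomness. The setting of [1] corresponds to i.i.d. inputs and a memoryless channel.

**Question:** Which hypercontractive inequalities hold for every $\varepsilon$-simulable distribution?

## III. Main Results

We measure the failure of a hypercontractive inequality by the logarithm of its best constant. Call a pair of nonzero reals $(p,q)$ *admissible* if $q\ne1$ and either $1\le p\le q$ (the forward case) or $q\le p\le1$ (the reverse case). Put $\sigma:=\operatorname{sign}(q-1)$.

**Definition 3.** *For a pair $(X,Y)$ with $X$ finitely valued, let $Tf(y):=\mathbb E[f(X)|Y=y]$. For admissible $(p,q)$, define*

$$\Gamma_{p,q}(X;Y):=\sup_{f>0}\ \sigma\log\frac{\|Tf(Y)\|_q}{\|f(X)\|_p}.$$

*Let $\gamma_\varepsilon(p,q)$ be the supremum of $\Gamma_{p,q}(X;Y)$ over $(X,Y)\sim\pi\otimes\mathsf W$, where $\pi$ ranges over fully supported distributions on $\{-1,+1\}$.*

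Constant functions show that $\Gamma_{p,q}\ge0$. Equality means that $\|Tf\|_q\le\|f\|_p$ for all $f$ in the forward case, and $\|Tf\|_q\ge\|f\|_p$ for all $f$ in the reverse case. By homogeneity, $\gamma_\varepsilon(p,q)$ is a supremum over two real parameters. It is at most $\varepsilon$, since $e^{-\varepsilon}\mathbb Ef\le Tf\le e^\varepsilon\mathbb Ef$ for the channel $\mathsf W$.

**Theorem 1.** *Let $(p,q)$ be admissible.*

*(a) If $X_1,\dots,X_n$ are independent and finitely valued, and $P_{Y|X^n}\in\mathcal Q_{\varepsilon,n}$, then*

$$\Gamma_{p,q}(X^n;Y)\le n\,\gamma_\varepsilon(p,q).\tag{4}$$

*For every $n$, the right side is the supremum of the left side over i.i.d. binary inputs with non-interactive randomized response.*

*(b) We have $\gamma_\varepsilon(p,q)=0$ if and only if*

$$|p-1|\ge\Upsilon_\varepsilon^2\,|q-1|.\tag{5}$$

*Thus, for every $n$, all pairs $(X^n,Y)$ as in (a) satisfy $\Gamma_{p,q}(X^n;Y)=0$ exactly when (5) holds.*

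We begin with part (b), which concerns a single bit. The argument is a two-point form of the Birkhoff contraction method of [17], arranged to cover the reverse case as well.

*Proof of Theorem 1(b).* Let $(X,Y)\sim\pi\otimes\mathsf W$ and $T^*g(x):=\mathbb E[g(Y)|X=x]$. For positive $f$ on $\{-1,+1\}$, write $\ell(f):=\log\frac{f(+1)}{f(-1)}$. Let $f_t(-1)=1$ and $f_t(+1)=e^t$. Every positive function is a multiple of some $f_t$.

Each $M\in\{T,T^*\}$ is a stochastic matrix with $\frac{M_{++}M_{--}}{M_{+-}M_{-+}}=e^{2\varepsilon}$. With $\phi(v)=e^v/(1+e^v)$ and $u=\log(M_{-+}/M_{--})$, we have

$$\frac{\mathrm d}{\mathrm dt}\ell(Mf_t)=\phi(t+u+2\varepsilon)-\phi(t+u).$$

Since $\phi'$ is even and decreasing on $[0,\infty)$, this derivative lies between $0$ and $\phi(\varepsilon)-\phi(-\varepsilon)=\Upsilon_\varepsilon$. Also $\ell(Mf_0)=0$. Hence $|\ell(Mf)|\le\Upsilon_\varepsilon|\ell(f)|$ for all $f>0$. The function $h_t:=T^*\big((Tf_t)^{q-1}\big)$ therefore satisfies

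$$|\ell(h_t)|\le\Upsilon_\varepsilon^2\,|q-1|\,|t|.\tag{6}$$

Let $\psi(t)=\log\|Tf_t\|_q-\log\|f_t\|_p$. Differentiating, and using that $T^*$ is the adjoint of $T$, gives

$$\psi'(t)=\phi\big(\ell(\pi)+t+\ell(h_t)\big)-\phi\big(\ell(\pi)+pt\big).$$

So $\sigma\psi'(t)$ has the sign of $\sigma\ell(h_t)-|p-1|t$. If (5) holds, then (6) makes this nonpositive for $t>0$ and nonnegative for $t<0$. Thus $\sigma\psi(t)\le\sigma\psi(0)=0$, and $\gamma_\varepsilon(p,q)=0$.

Conversely, take $\pi$ uniform and $f(x)=1+tx$ with $t$ small. Then $Tf(b)=1+\Upsilon_\varepsilon tb$, and

$$\sigma\log\frac{\|Tf\|_q}{\|f\|_p}=\big(\Upsilon_\varepsilon^2|q-1|-|p-1|\big)\frac{t^2}2+O(t^4).$$

This is positive for small $t\neq0$ if (5) fails. ∎

For part (a), we treat all exponents at once. Write $a\preceq b$ to mean $a\le b$ if $q>1$ or $q<0$, and $a\ge b$ if $0<q<1$. Such relations between positive numbers can be added and multiplied. The second derivatives of $t^q$ and $t^{1-q}$ both have the sign of $q(q-1)$. Jensen's inequality thus gives, for positive $Z$,

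$$(\mathbb EZ)^q\preceq\mathbb E Z^q,\qquad(\mathbb EZ)^{1-q}\preceq\mathbb EZ^{1-q}.\tag{7}$$

For $a,b>0$ and real $c$, we also have

$$\sigma\log(a/b)\le c\iff a^q\preceq e^{\sigma qc}\,b^q.\tag{8}$$

Set $\Lambda:=e^{\sigma q\gamma_\varepsilon(p,q)}$. From (8), $\gamma_\varepsilon\ge0$ and the monotonicity of norms, we obtain

$$1\preceq\Lambda,\qquad\|Z\|_p^q\preceq\mathbb EZ^q.\tag{9}$$

The next lemma is the main step. It assigns a weight to every likelihood that a user could produce, without reference to any protocol.

**Lemma 1.** *Let $P$ be fully supported on a finite set $\mathcal X$, and let $f>0$ satisfy $\mathbb E_Pf^p=1$. There exist a function $z:\mathcal C(\mathcal X)\times\mathcal X\to(0,\infty)$, continuous in its first argument, and linear functionals $L_x:\mathbb R^{\mathcal X}\to\mathbb R$, positive on $\mathcal C(\mathcal X)$, such that for all $k\in\mathcal C(\mathcal X)$ and $x\in\mathcal X$:*

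*(i) $\sum_{u}P(u)k(u)z(k,u)=\sum_uP(u)k(u)$;*

*(ii) $k(x)\,z(k,x)^{1-q}\preceq L_x(k)$;*

*(iii) $L_x(\mathbf 1)\preceq\Lambda f(x)^{p-q}$, where $\mathbf 1$ is the constant function.*

*Proof.* We proceed according to the size of $\mathcal X$.

*One point.* Here $f=1$. Take $z=1$ and $L_x(k)=k(x)$, and use (9).

*Two points.* Identify $\mathcal X$ with $\{-1,+1\}$, and let $T,T^*$ be the operators of $P\otimes\mathsf W$. There are $g>0$ and $\lambda>0$ with

$$T^*\big((Tg)^{q-1}\big)=\lambda\,g^{q-1}f^{p-q}.\tag{10}$$

Indeed, it suffices to match the values of $\ell$ on the two sides. On the left, this value is continuous in $\ell(g)$ and lies in $[-\varepsilon,\varepsilon]$, because $\mathsf W$ is $\varepsilon$-LDP. On the right, it is $(q-1)\ell(g)+(p-q)\ell(f)$. Since $q\ne1$, the intermediate value theorem gives a solution.

Multiply (10) by $g$ and take expectations. This gives the equality in

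$$\lambda\,\mathbb E[g^qf^{p-q}]=\mathbb E(Tg)^q\preceq\Lambda\|g\|_p^q\preceq\Lambda\,\mathbb E[g^qf^{p-q}].$$

The middle relation follows from (8) and the definition of $\gamma_\varepsilon$. The last is (9) for $Z=g/f$ under the probability measure $f^pP$. Hence $\lambda\preceq\Lambda$.

As in [19], we decompose a likelihood along the two outputs of randomized response:

$$k(x)=\sum_{b=\pm1}c_b(k)\mathsf W(b|x),\qquad c_b(k):=\frac{e^\varepsilon k(b)-k(-b)}{e^\varepsilon-1}.$$

The $c_b$ are linear and satisfy $c_b(\mathbf 1)=1$. On $\mathcal C(\mathcal X)$ they are nonnegative and not both zero. Put $z_b(x)=g(x)/Tg(b)$, and define

$$z(k,x):=\sum_b\frac{c_b(k)\mathsf W(b|x)}{k(x)}\,z_b(x),\qquad L_x(k):=\sum_bc_b(k)\mathsf W(b|x)\,z_b(x)^{1-q}.$$

The definition of $T$ gives $\sum_uP(u)\mathsf W(b|u)z_b(u)=\sum_uP(u)\mathsf W(b|u)$ for each $b$, which implies (i). Property (ii) is (7) with the probability weights $c_b(k)\mathsf W(b|x)/k(x)$. Finally, (10) gives

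$$L_x(\mathbf 1)=g(x)^{1-q}\,T^*\big((Tg)^{q-1}\big)(x)=\lambda f(x)^{p-q},$$

which implies (iii).

*General alphabets.* We use an extreme point reduction, in the spirit of the one in [21] for contraction coefficients. The distributions $R$ on $\mathcal X$ with $\mathbb E_Rf^p=1$ form a polytope, defined by nonnegativity and two linear equations. Its vertices have at most two atoms. Thus $P=\sum_jw_jR_j$ is a finite mixture in which each $R_j$ has a support $S_j$ of size at most two and satisfies $\mathbb E_{R_j}f^p=1$.

Let $z^j$ and $L_x^j$ be given by the previous cases for $R_j$ and $f|_{S_j}$. Put $w(j|x)=w_jR_j(x)/P(x)$, and define

$$z(k,x):=\sum_{j:\,x\in S_j}w(j|x)\,z^j(k|_{S_j},x),\qquad L_x(k):=\sum_{j:\,x\in S_j}w(j|x)\,L_x^j(k|_{S_j}).$$

Averaging property (i) of the components with weights $w_j$ gives (i). Averaging their property (iii) with weights $w(j|x)$ gives (iii). For (ii), inequality (7) gives

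$$k(x)z(k,x)^{1-q}\preceq\sum_{j:\,x\in S_j}w(j|x)\,k(x)\,z^j(k|_{S_j},x)^{1-q}\preceq L_x(k).$$

This proves the lemma. ∎

*Proof of Theorem 1(a).* After restricting the alphabets, we may assume that the law $P_i$ of $X_i$ has full support. Fix $f>0$ with $\mathbb Ef(X^n)^p=1$. By (8), it suffices to show that $\mathbb E(Tf)^q\preceq\Lambda^n$.

Let $F_i(x^i)=\mathbb E[f(X^n)^p|X^i=x^i]$, with $F_0=1$, and let $f_i=(F_i/F_{i-1})^{1/p}$. Then $f=\prod_if_i$. By independence, $\mathbb E_{P_i}f_i(x^{i-1},\cdot)^p=1$ for every $x^{i-1}$.

For each $i$ and $x^{i-1}$, apply Lemma 1 to $P_i$ and $f_i(x^{i-1},\cdot)$. Denote the resulting weight and functional at the point $x_i$ by $z_i(k,x^i)$ and $L_{i,x^i}$. With $k_{i,y}$ as in (3), set

$$Z(y,x^n):=\prod_{i=1}^nz_i(k_{i,y},x^i).$$

Given $Y=y$, the inputs are independent, with laws proportional to $P_i\,k_{i,y}$. Summing over $x_n,x_{n-1},\dots,x_1$ in this order, and using (i) each time, we get $\mathbb E[Z|Y]=1$. Apply (7) to $f/Z$ under the posterior reweighted by $Z$. This yields $(Tf)^q\preceq\mathbb E[f^qZ^{1-q}|Y]$, and hence

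$$\mathbb E(Tf)^q\preceq\mathbb E\big[f^q\,\mathbb E[Z^{1-q}|X^n]\big].\tag{11}$$

Now fix $x^n$ and write $L_{i,x^i}(k)=\sum_ua_i(u)k(u)$. The coefficients $a_i(u)$ may be negative, but they do not depend on $y$. By (ii),

$$\begin{aligned}
\mathbb E[Z^{1-q}|X^n=x^n]&=\int\prod_ik_{i,y}(x_i)\,z_i(k_{i,y},x^i)^{1-q}\,\mu(\mathrm dy)\\
&\preceq\int\prod_iL_{i,x^i}(k_{i,y})\,\mu(\mathrm dy)\\
&=\sum_{u^n}\prod_ia_i(u_i)\int\prod_ik_{i,y}(u_i)\,\mu(\mathrm dy).
\end{aligned}$$

Each integral in the last line equals $\mathsf K(\mathcal Y|u^n)=1$. Therefore, by (iii),

$$\mathbb E[Z^{1-q}|X^n=x^n]\preceq\prod_iL_{i,x^i}(\mathbf 1)\preceq\Lambda^nf(x^n)^{p-q}.$$

Substituting into (11) gives $\mathbb E(Tf)^q\preceq\Lambda^n\mathbb Ef^p=\Lambda^n$, which proves (4).

For sharpness, take $n$ independent copies of $\pi\otimes\mathsf W$ and $f(x^n)=\prod_ig(x_i)$. Both norms factorize, so optimizing over $\pi$ and $g$ gives $n\gamma_\varepsilon(p,q)$. ∎

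To compare Theorem 1 with (1), we use the known translation of hypercontractivity into Rényi divergences [23].

**Corollary 1.** *Let $P$ be a product distribution, $\mathsf K\in\mathcal Q_{\varepsilon,n}$, $q>0$ and $p=1+\Upsilon_\varepsilon^2(q-1)$. For every $Q\ll P$, not necessarily a product,*

$$D_q(Q\mathsf K\|P\mathsf K)\le\Upsilon_\varepsilon^2\,\frac qp\,D_p(Q\|P).$$

*Proof.* Let $q\ne1$. Since $p,q>0$, Theorem 1 extends to $f\ge0$ by continuity. Apply it to $f=\mathrm dQ/\mathrm dP$, for which $Tf=\mathrm dQ\mathsf K/\mathrm dP\mathsf K$, and divide by $|q-1|/q$. Both densities are bounded, so the case $q=1$ follows by taking a limit. ∎

The case $n=1$, $q=1$ is (1) for finite input alphabets. We next answer the question of Section II, passing from sources to targets as in [4].

**Proposition 1.** *Let $P_{UV}$ be $\varepsilon$-simulable, and let $p,r>0$ satisfy $(p-1)(r-1)\ge\Upsilon_\varepsilon^2$. For all bounded measurable $f,g\ge0$,*

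$$\mathbb E[f(U)g(V)]\le\|f(U)\|_p\|g(V)\|_r\quad\text{if }p,r>1,\tag{12}$$

$$\mathbb E[f(U)g(V)]\ge\|f(U)\|_p\|g(V)\|_r\quad\text{if }p,r<1.\tag{13}$$

*If $0<(p-1)(r-1)<\Upsilon_\varepsilon^2$, the corresponding inequality fails for the $\varepsilon$-simulable distribution $\mathsf{DSBS}(\Upsilon_\varepsilon)$.*

*Proof.* By monotonicity of norms, we may assume $(p-1)(r-1)=\Upsilon_\varepsilon^2$. By continuity, we may assume that $f$ is bounded away from zero and that $U-X^n-Y-V$ is a chain as in Definition 2.

Let $F=\mathbb E[f(U)|X^n]$, $G=\mathbb E[g(V)|Y]$ and $q=r/(r-1)$. Then $p-1=\Upsilon_\varepsilon^2(q-1)$, so $(p,q)$ is admissible and satisfies (5). For $p,r>1$, Hölder's inequality, Theorem 1 and Jensen's inequality give

$$\mathbb E[f(U)g(V)]=\mathbb E[TF\cdot G]\le\|TF\|_q\|G\|_r\le\|F\|_p\|G\|_r\le\|f\|_p\|g\|_r.$$

For $p,r<1$, all three inequalities are reversed, the first by the reverse Hölder inequality.

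For the last claim, take $f(u)=1+au$ and $g(v)=1+bv$ with $a,b$ small. To second order, the right side minus the left side is $\frac12(p-1)a^2+\frac12(r-1)b^2-\Upsilon_\varepsilon ab$. This form takes both signs when $(p-1)(r-1)<\Upsilon_\varepsilon^2$. ∎

Take indicator functions and $p=r=1\pm\Upsilon_\varepsilon$, and note that $2/(1\pm\Upsilon_\varepsilon)=1+e^{\mp\varepsilon}$. Whenever $\Pr(U\in A)=\Pr(V\in B)=\alpha$, we obtain

$$\alpha^{1+e^\varepsilon}\le\Pr(U\in A,\,V\in B)\le\alpha^{1+e^{-\varepsilon}}.\tag{14}$$

These are the small-set bounds familiar from the Boolean cube [24], now valid for every $\varepsilon$-simulable pair.

We apply (14) to the $m$-ary analogue of the binary target in [1]. Let $\mathsf{SS}(m,\theta)$ be the distribution on $[m]^2$ that spreads mass $\theta$ uniformly on the diagonal and mass $1-\theta$ uniformly off it.

**Corollary 2.** *Let $\theta^*(m,\varepsilon)$ be the supremum of those $\theta$ for which $\mathsf{SS}(m,\theta)$ is $\varepsilon$-simulable. Then $\theta^*(m,\varepsilon)\le m^{-e^{-\varepsilon}}$ for all $m\ge2$. For fixed $\varepsilon$ and $m\to\infty$,*

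$$\theta^*(m,\varepsilon)=m^{-e^{-\varepsilon}+o(1)}.$$

*Proof.* The upper bound follows by summing (14) over $A=B=\{j\}$, $j\in[m]$.

For the lower bound we use a standard plurality construction (cf. [22, 25]). Apply randomized response to $m$ blocks of $N$ independent uniform signs. Alice and Bob each output the index of the block with the largest sum in their own observation, breaking ties at random.

By the central limit theorem, as $N\to\infty$ the law of their outputs converges to that of $(\arg\max_jG_j,\arg\max_jG_j')$. Here the $(G_j,G_j')$ are independent pairs of standard Gaussians with correlation $\Upsilon_\varepsilon$. The convergence is in total variation because $[m]^2$ is finite. By symmetry, the limit is $\mathsf{SS}(m,\theta)$ for some $\theta$.

Let $m\ge4$ and $t=\sqrt{2\log m}$. Then $\Pr(G_1>t)\le e^{-t^2/2}/(t\sqrt{2\pi})\le\frac1{4m}$. So with probability at least $\frac12$, no variable outside a given pair exceeds $t$. It follows that

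$$\theta\ge\frac m2\Pr(G_1>t,\,G_1'>t)\ge\frac m2\exp\Big(-\frac{t^2}{1+\Upsilon_\varepsilon}-O_\varepsilon(t)\Big)=m^{-e^{-\varepsilon}-o(1)},$$

where the second inequality comes from integrating the joint density over $[t,t+1]^2$. ∎

**Example 1.** Let $\theta=\Upsilon_\varepsilon^2$ and $m\ge1/\theta$. Under $\mathsf{SS}(m,\theta)$, the variable $V$ is a copy of $U$ with probability $\frac{m\theta-1}{m-1}\le\theta$, and an independent uniform symbol otherwise. Convexity of the KL-divergence gives $s(U;V)\le\Upsilon_\varepsilon^2$, so the criterion of [1] excludes none of these targets. Corollary 2 excludes all those with $m>\Upsilon_\varepsilon^{-2e^\varepsilon}$, even with full interaction. In particular, the comparison of hypercontractivity coefficients in [1, Eq. (5)] is necessary for simulation but not sufficient.

## IV. An Operational Interpretation via Min-Entropy

We now use Theorem 1 to bound what an observer of the transcript can guess about the database as a whole.

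**Definition 4.** *For a finitely valued $U$, let $\mathsf{P_c}(U):=\max_uP_U(u)$ and $\mathsf{P_c}(U|Y):=\sup_g\Pr(U=g(Y))$. The corresponding min-entropies are $H_\infty(U):=-\log\mathsf{P_c}(U)$ and $H_\infty(U|Y):=-\log\mathsf{P_c}(U|Y)$.*

**Proposition 2.** *Let $X_1,\dots,X_n$ be independent and finitely valued, and let $P_{Y|X^n}\in\mathcal Q_{\varepsilon,n}$. Every finitely valued $U$ such that $U-X^n-Y$ is a Markov chain satisfies*

$$H_\infty(U|Y)\ge e^{-\varepsilon}H_\infty(U).\tag{15}$$

*No larger constant is valid for all $n$.*

*Proof.* Let $V=g(Y)$, $\beta=\mathsf{P_c}(U)$ and $p=1+\Upsilon_\varepsilon$, so that $2/p-1=e^{-\varepsilon}$. By (12) with $r=p$, and then Hölder's inequality,

$$\Pr(U=V)\le\sum_uP_U(u)^{1/p}P_V(u)^{1/p}\le\beta^{2/p-1}\sum_uP_U(u)^{1-1/p}P_V(u)^{1/p}\le\beta^{e^{-\varepsilon}}.$$

The construction in Corollary 2 has $H_\infty(U)=\log m$ and, for $N$ large enough, $H_\infty(U|Y)\le(e^{-\varepsilon}+o(1))\log m$. This proves optimality. ∎

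Proposition 2 strengthens the bound $\mathsf{P_c}(U|Y)\le\beta+\Upsilon_\varepsilon$ of [1, Lemma 1] for every $\varepsilon$ and $\beta$. Indeed, with $c=e^{-\varepsilon}$, the inequality $\log c<c-1$ gives

$$\max_{0\le\beta\le1}(\beta^c-\beta)=(1-c)\,c^{c/(1-c)}<(1-c)e^{-c}<\frac{1-c}{1+c}=\Upsilon_\varepsilon.$$

The difference matters most for secrets that are hard to guess. As $\beta\to0$, the additive bound tends to $\Upsilon_\varepsilon$, whereas $\beta^{e^{-\varepsilon}}$ tends to zero.

**Example 2.** Inequality (15), and hence Theorem 1, fails if any one of the following assumptions is dropped.

- *Independence.* If all users hold the same uniform bit, randomized response reveals it with probability tending to one as $n\to\infty$.
- *Locality.* A trusted curator can release the sum of $n$ independent uniform signs, $n$ odd, with Laplace noise of scale $2/\varepsilon$. This is $\varepsilon$-differentially private, yet it reveals the majority with probability tending to one.
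- *Pure privacy.* Let $X$ be uniform on $[m]$. Reveal it with probability $\delta$, and erase it otherwise. This mechanism is $(0,\delta)$-LDP, but $\mathsf{P_c}(X|Y)\ge\delta>m^{-e^{-\varepsilon}}$ for large $m$.

The last mechanism has $s(X;Y)=\delta$. Thus (15) cannot be deduced from any positive bound on the hypercontractivity coefficient alone.
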